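# ICING on the CAKE: The Minimax Overhead of Adaptive Execution Engines

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive execution engine learns which operator implementation ("kernel") to use on each batch of data ("morsel"). It has two sources of feedback: costly counterfactual measurements of single morsels, and the total latency of long uninstrumented runs. We determine how much time it must lose over $T$ morsels when every observation is charged for. Against small decision trees, either source alone forces overhead $\Omega(T^{2/3})$. Together they give $\tilde\Theta(T^{3/5})$, for any fixed number of features and leaves. For one-feature trees and depth-two trees, this bound includes all of the learner's computation. More generally, one fixed-point equation gives the minimax overhead of every finite policy class under every feature distribution, up to factors polylogarithmic in the horizon and the class size. For VC dimension $\nu$, the worst-case exponent is $(2\nu+1)/(3\nu+2)$.

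## 1 Introduction

Query engines carry several interchangeable kernels for the same operator, and the fastest one varies from morsel to morsel. CAKE, by Zhao and Marcus [1], learns this dependence online. It sometimes executes every kernel on one morsel, stores the timings, and eventually compiles them into a small decision tree, called a *regret tree*. Its authors set the goal of minimizing total execution time. They prove consistency of the selections and leave open when to build the tree.

The underlying question is how much time *any* engine must lose, compared with one that knew the best tree from the start. Answering it involves two challenges.

**Challenge 1: Observations cost time.** A standard contextual bandit has regret $\tilde O(\sqrt T)$ [6], but it times and records every morsel. For microsecond kernels, that bookkeeping is itself a linear overhead. Once each observed morsel has a price, the optimal regret is known to be $T^{2/3}$ [21, 24].

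**Challenge 2: Cheap feedback is anonymous.** An engine can also run a compiled tree on a million morsels and read the clock once. The total is a precise estimate of that tree's speed, but it does not identify the morsels that were slow.

We combine the two signals in an algorithm called ICING. It runs a few trees without instrumentation, uses their totals to calibrate the counterfactual history, and retrains.

The following heuristic explains the exponent. Linear combinations of about $r$ trees approximate every small tree to squared error about $1/r$. Measuring the $r$ trees costs about $\sqrt{rT}$. Counterfactuals then need to estimate only the residual, which $B$ of them do to accuracy $1/\sqrt{rB}$. The overhead $\sqrt{rT}+B+T/\sqrt{rB}$ is smallest at $r=T^{1/5}$ and $B=T^{3/5}$.

Our contributions are:

- **A characterization** of the minimax overhead for every finite policy class and feature distribution. One algorithm attains it without knowing the distribution (Theorems 1 and 3).
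- **Overhead $\tilde O(T^{3/5})$ for regret trees.** For one-feature and depth-two trees, this includes training time (Theorem 2).
- **Matching lower bounds** for trees and VC classes, even against engines that see every feature for free and dispatch arbitrarily (Theorem 4).
- **The same exponents for adversarial workloads**, when changing policy and reading the clock are free (Theorem 5).

Section 2 gives the model and Section 3 the algorithm. Section 4 shows that it is optimal. Section 5 covers related work and Section 6 concludes.

## 2 System Model

**Morsels and policies.** A morsel is a pair $z=(x,y)$, where $x$ holds its features and $y\in[0,1]^K$ holds the running times of the $K$ kernels. Except in Section 4.4, the $T\ge4$ morsels are i.i.d. from an unknown distribution $P$. They are processed in arrival order. We write $\mu$ for the law of $x$, and assume nothing about how $y$ depends on $x$.

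A policy $\pi$ maps features to kernels. The class $\Pi$ has $M$ policies. Put
$$f_\pi(z)=y_{\pi(x)},\qquad L(\pi)=Pf_\pi,\qquad \Delta(\pi)=L(\pi)-\min_{\Pi} L .$$
All policies in $\Pi$ are assumed to have the same dispatch time, which therefore cancels.

**Operations.** The engine consumes morsels through two operations.

- **Profile** executes all kernels on the next morsel and returns $(x,y)$. It costs $1+\sum_k y_k$.
- **Run**$(\pi,m)$ processes the next $m$ morsels with $\pi\in\Pi$ and returns only their total time. It costs $1$ plus that total.

The fee of $1$ pays for reading the clock and recording the result. Any other positive constant gives the same rates.

**Overhead.** The *overhead* is the expected total cost minus $T\min L$. Conditionally on the past, a run contributes $1+m\Delta(\pi)$, and a profile contributes between $1$ and $K+1$. Theorem 2 also charges for computation.

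Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of $\log(MT)$.

## 3 ICING

### 3.1 Interface

The developer supplies kernels, features and a *trainer*. Given morsels $z_j$ with real weights $c_j$, the trainer returns a policy minimizing $\sum_j c_jf_\pi(z_j)$. For trees, this is the regret-tree objective of [1], solved exactly and with signed weights.

### 3.2 Core Learning Algorithm

#### 3.2.1 Problem Definition

Encode $\pi$ by $\phi_\pi(x,k)=\mathbf 1[\pi(x)=k]$. This is a unit vector in $L^2(\mu\times\text{counting measure})$. For a distribution $Q$ on $\Pi$, let $\Sigma_Q=\mathbb E_{\pi\sim Q}\,\phi_\pi\phi_\pi^\top$, and define
$$\Gamma_\mu(\lambda)=\max_Q\ \log\det(I+\Sigma_Q/\lambda).$$
This is a maximal information gain in the sense of [23]. It is continuous and decreasing in $\lambda$. Define $\lambda_*$ and $\rho$ by
$$\boxed{\ \Gamma_\mu(\lambda_*)=\lambda_*^2\,T,\qquad \rho=\lambda_*T.\ }$$
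Since $\log(1+1/\lambda)\le\Gamma_\mu(\lambda)\le1/\lambda$, we have $T^{1/2}\le\rho\le T^{2/3}$. We will show that $\rho$ is the minimax overhead up to logarithmic factors.

#### 3.2.2 Learning through calibrated counterfactuals

The algorithm keeps a guess $\lambda$ for $\lambda_*$, initially $T^{-1/2}$. Its other parameters are
$$\Lambda=\lceil C_0\log(KMT)\rceil,\qquad \tau=C_1\sqrt\Lambda,\qquad \bar s=\lceil103K\lambda^2T\rceil,$$
$$n=\lceil C_2K\Lambda^2\lambda T\rceil,\qquad b=\lceil C_3\Lambda^3/\lambda\rceil .$$
The constants $C_1,C_2,C_3,C_0$ are chosen sufficiently large, in that order. The algorithm halts when the morsels run out.

> **Algorithm 1: ICING**
>
> Set $\varepsilon=1$ and $\hat L\equiv0$. While $\varepsilon\ge\lambda$, perform the following phase.
>
> 1. Set $\tilde\Delta(\pi)=\varepsilon+\hat L(\pi)-\min\hat L$.
> 2. Profile $b$ morsels $z'_1,\dots,z'_b$, and put $u_\pi=(f_\pi(z'_j))_{j\le b}/\sqrt b$. Start with an empty list and $V=nI$. Write $v(\pi)=u_\pi^\top V^{-1}u_\pi$ for the current $V$.
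> 3. Repeat the following trial until $\Lambda$ consecutive trials fail.
>    - Draw $g\sim N(0,V^{-1})$, and find $\pi$ maximizing $\tau\langle g,u_\pi\rangle-\tilde\Delta(\pi)$.
>    - If the maximum is at most $0$, the trial fails. Otherwise append $(\pi,m)$ to the list, where $m=\lceil1/v(\pi)\rceil$, and add $m\,u_\pi u_\pi^\top$ to $V$.
>    - If the list has more than $\bar s$ entries, double $\lambda$ and restart the algorithm.
> 4. For each entry $(\pi_i,m_i)$, call Run$(\pi_i,m_i)$ and let $\bar Y_i$ be the average time. Then profile $n$ fresh morsels, with empirical measure $P_n$.
> 5. With $\alpha_i(\pi)=m_i\,u_{\pi_i}^\top V^{-1}u_\pi$, set
> $$\hat L(\pi)=P_nf_\pi+\sum_i\alpha_i(\pi)\big(\bar Y_i-P_nf_{\pi_i}\big).$$
> Optionally replace $\hat L$ by any function within $\lambda/16$ of it on $\Pi$. Halve $\varepsilon$.
>
> After the last phase, run a minimizer of $\hat L$ on all remaining morsels.

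Step 3 looks for policies whose uncertainty is large compared with their apparent suboptimality. Step 5 corrects the history by the discrepancy between observed and predicted totals. Up to an additive constant, each objective is a weighted sum of $f_\pi$ over profiled morsels, so each optimization is one trainer call.

**Theorem 1 (Overhead of ICING).** *For every $\Pi$ and $P$, ICING has overhead $O(K^2\Lambda^4\rho)$.*

We first show that the small sample of Step 2 controls all linear combinations of policies. Let $P_b$ be its empirical measure.

**Lemma 1.** *With probability at least $1-e^{-\Lambda}$, every $h=\sum_\pi c_\pi f_\pi$ satisfies*
$$Ph^2\le48P_bh^2+\tfrac\lambda4\|c\|_1^2\qquad\text{and}\qquad P_bh^2\le48Ph^2+\tfrac\lambda4\|c\|_1^2 .$$

**Proof.** We use Maurey's sampling argument at each scale. Assume $\|c\|_1=1$. Our choice of $C_0$ ensures that $\log(8b)$ and $\log(2M)$ are at most $\Lambda$.

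Let $\theta$ range over $2^{-j}$ for $1\le j\le\lceil\log_2b\rceil$. Let $H_\theta$ be the set of averages of $N_\theta=\lceil32\Lambda/\theta^2\rceil$ functions of the form $\pm f_\pi$. Then $\log|H_\theta|\le C\Lambda^2/\theta^2$. By Bernstein's inequality and a union bound, with probability $1-e^{-\Lambda}$ every event $E=\{|h'|>3\theta/4\}$ with $h'\in H_\theta$ satisfies
$$P(E)\le2P_b(E)+C\Lambda^2/(\theta^2b),$$
together with the same inequality with $P$ and $P_b$ exchanged.

Given $h$, sample the $N_\theta$ terms of $h'$ according to $|c|$, with the signs of $c$. At each point, Hoeffding's inequality gives $|h-h'|>\theta/4$ with probability at most $1/(4b)$. Hence some $h'$ has $(P+P_b)(|h-h'|>\theta/4)\le1/b$. It follows that
$$P(|h|>\theta)\le2P_b(|h|>\theta/2)+C\Lambda^2/(\theta^2b).$$
Multiply by $\theta^2$ and sum over $\theta$. For $t\in[0,1]$,
$$t^2\le4\sum_\theta\theta^2\mathbf 1[t>\theta]+b^{-2},\qquad \sum_\theta\theta^2\mathbf 1[t>\theta/2]\le6t^2 .$$
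Thus $Ph^2\le48P_bh^2+C\Lambda^3/b$, and the last term is at most $\lambda/4$. The other direction is symmetric. ∎

**Proof of Theorem 1.** Extend the morsel sequence indefinitely. Stopping at $T$ only removes nonnegative contributions. We work on the event that the following hold in every phase.

- (a) The conclusion of Lemma 1 holds.
- (b) Every draw $g$ satisfies $|\langle g,u_\pi\rangle|\le\sqrt{\Lambda v(\pi)}$ for all $\pi$.
- (c) When Step 3 stops, $\tau\sqrt{v(\pi)}\le\tilde\Delta(\pi)$ for all $\pi$.
- (d) The Hoeffding and Bernstein bounds used below hold for all $\pi$.

For (b), note that $\langle g,u_\pi\rangle\sim N(0,v(\pi))$. For (c), as long as some policy violates the inequality, each trial succeeds with probability at least $\Pr[N(0,1)>1]>0.15$. Each individual failure has probability at most $Ce^{-c\Lambda}$, and there are polynomially many in $K,M,T,\Lambda$. So the total failure probability is below any desired power of $1/T$, and its contribution is negligible.

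We prove by induction that each phase starts with
$$\tfrac12(\varepsilon+\Delta(\pi))\le\tilde\Delta(\pi)\le2(\varepsilon+\Delta(\pi))\quad\text{for all }\pi. \tag{1}$$
Initially $\tilde\Delta=\varepsilon=1$, so (1) holds.

*Runs are cheap.* If $(\pi,m)$ is appended, (b) gives $\tilde\Delta(\pi)<\tau\sqrt{\Lambda v(\pi)}$. Since $v\le1$, we get $m\le2\tau^2\Lambda/\tilde\Delta(\pi)^2$. Using (1) and $\tilde\Delta\ge\varepsilon\ge\lambda$,
$$m\le2\tau^2\Lambda/\lambda^2,\qquad m\Delta(\pi)\le4\tau^2\Lambda/\lambda. \tag{2}$$
The list never exceeds $\bar s+1$ entries, and $\lambda^2T\ge1$. So for large $C_2$,
$$\textstyle\sum_i m_i\le n/\lambda. \tag{3}$$

*The list is short.* Suppose it has $s$ entries. Each insertion multiplies $\det V$ by $1+mv(\pi)\ge2$. Put $p_i=\lambda m_i/n$, so that $\sum p_i\le1$ by (3). Let $\hat G$, $G$ and $G^\phi$ be the Gram matrices of $\sqrt{p_i}\,u_{\pi_i}$, of $\sqrt{p_i}f_{\pi_i}$ in $L^2(P)$, and of $\sqrt{p_i}\,\phi_{\pi_i}$, respectively.

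For any $a\in\mathbb R^s$ we have $\sum|a_i|\sqrt{p_i}\le\|a\|_2$. Hence Lemma 1 gives $\hat G\preceq48G+(\lambda/4)I$. Since $f_\pi=\sum_ky_k\phi_\pi(x,k)$, Cauchy–Schwarz gives $G\preceq KG^\phi$. Therefore
$$2^s\le\det(V/n)=\det(I+\hat G/\lambda)\le(5/4)^s\exp\big(48K\,\Gamma_\mu(\lambda)\big).$$
This yields $s\le103K\Gamma_\mu(\lambda)$. In particular, no restart occurs once $\lambda\ge\lambda_*$, so $\lambda\le2\lambda_*$ throughout.

*The estimates are accurate.* Fix $\pi$, write $v=v(\pi)$, and let $h=f_\pi-\sum_i\alpha_if_{\pi_i}$. From $u_\pi-\sum_i\alpha_iu_{\pi_i}=nV^{-1}u_\pi$ we obtain
$$\sum_i\frac{\alpha_i^2}{m_i}+\frac{P_bh^2}{n}=v. \tag{4}$$
The estimation error is
$$\hat L(\pi)-L(\pi)=\sum_i\alpha_i\big(\bar Y_i-L(\pi_i)\big)+(P_n-P)h .$$
Both $\alpha$ and $h$ are fixed before Step 4. By Hoeffding's inequality and (4), the first term is at most $\sqrt{\Lambda v}$ in absolute value.

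For the second term, let $a=1+\|\alpha\|_1$, which bounds $|h|$. By (3) and (4), $a\le1+\sqrt{nv/\lambda}$. Lemma 1 then gives
$$Ph^2\le48nv+\lambda a^2/4\le49nv+\lambda .$$
Bernstein's inequality and $n\ge C_2\Lambda^2/\lambda$ yield
$$|(P_n-P)h|\le C\sqrt{\Lambda Ph^2/n}+Ca\Lambda/n\le C\sqrt{\Lambda v}+C\lambda/\sqrt{C_2}.$$
By (c) and (1), $\sqrt{\Lambda v}\le2(\varepsilon+\Delta(\pi))/C_1$. For large $C_1$ and $C_2$, even after the optional replacement,
$$|\hat L(\pi)-L(\pi)|\le(\varepsilon+\Delta(\pi))/8 .$$
It follows that $|\min\hat L-\min L|\le\varepsilon/8$, and so
$$|\hat L(\pi)-\min\hat L-\Delta(\pi)|\le\varepsilon/4+\Delta(\pi)/8 .$$
This proves (1) with $\varepsilon/2$ in place of $\varepsilon$.

*Summing up.* By (2), a phase contributes at most
$$(K+1)(n+b)+\bar s\,(1+4\tau^2\Lambda/\lambda)=O(K^2\Lambda^3\lambda T).$$
There are $O(\Lambda)$ phases for each $\lambda$. By (1), the final policy has $\Delta\le\varepsilon<\lambda$. The values of $\lambda$ grow geometrically and stay below $2\lambda_*$, which completes the proof. ∎

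### 3.3 Compiled Regret Trees

Fix the number of features $d$, the number of leaves $\ell$, and $K$. Features are $w$-bit integers, with $\log_2T\le w=O(\log T)$. Each internal node compares one feature with a threshold, so $\log M=O(\log T)$. Computation is counted on a real RAM that can sample Gaussians, and hidden factors may depend on $d,\ell,K$.

**Theorem 2 (Regret trees).** *Let $\Pi$ be any class of trees with at most $\ell$ leaves. For every $P$:*

1. *ICING has overhead $\tilde O(T^{3/5})$.*
2. *In expectation, it needs $\tilde O(T^{3/5})$ computation steps, plus trainer calls with total input size $\tilde O(T^{3/5})$.*
3. *Suppose $\Pi$ consists of all such trees on one feature, or of all trees of depth at most two. Then the overhead is $\tilde O(T^{3/5})$ even when every computation step, including training, is charged.*

**Lemma 2.** *If every $\phi_\pi$ is within squared distance $\eta$ of one $r$-dimensional subspace, then $\Gamma_\mu(\lambda)\le r\log(1+1/\lambda)+\eta/\lambda$.*

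**Proof.** Write $I+\Sigma_Q/\lambda$ in blocks for the subspace and its orthogonal complement. By Fischer's inequality, its determinant is at most the product of the determinants of the diagonal blocks. On the first block, $\Sigma_Q$ has norm at most $1$. On the second, it has trace at most $\eta$. ∎

**Proof of Theorem 2.**

*Part 1.* Add independent uniform $[0,1)$ noise to each feature. Tests of the form $x_j<a$ with integer $a$ are unaffected, so $\Gamma_\mu$ is unchanged. We may therefore assume that $\mu$ has a density.

We build a range tree [7] truncated at mass $2^{-J}$. Halve the space repeatedly along the first coordinate into slabs of equal mass, down to mass $2^{-J}$. Inside each slab of each level, do the same along the second coordinate, again down to mass $2^{-J}$. Continue through all $d$ coordinates. Each tuple of levels with sum at most $J$ gives at most $2^J$ boxes, so there are at most $(J+1)^d2^J$ boxes in all.

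An interval in the first coordinate contains a disjoint union of at most $2J+2$ slabs that misses mass at most $2\cdot2^{-J}$. Recurse inside these slabs. By induction, every box contains a disjoint union of our boxes that misses mass at most $(2J+4)^d2^{-J}$.

The leaves of a tree are disjoint boxes. Hence Lemma 2 applies with
$$r=K(J+1)^d2^J,\qquad \eta=\ell(2J+4)^d2^{-J}.$$
Taking $2^J\approx\lambda^{-1/2}$ gives $\Gamma_\mu(\lambda)=\tilde O(\lambda^{-1/2})$. Thus $\lambda_*=\tilde O(T^{-2/5})$, and Theorem 1 applies.

*Part 2.* Index coordinates by pairs consisting of a dyadic box of the integer grid and a kernel. Represent a morsel by the vector $\psi(z)$ with entry $y_k$ at $(\mathcal B,k)$ whenever $x\in\mathcal B$. It has at most $K(w+1)^d$ nonzero entries. Each leaf is a disjoint union of at most $(2w)^d$ dyadic boxes. So $f_\pi(z)=\langle\chi_\pi,\psi(z)\rangle$ for a 0/1 vector $\chi_\pi$ with $\tilde O(1)$ ones.

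Let $U$ have columns $u_{\pi_i}$, and let $W=\mathrm{diag}(m_i)$. Then $U$ is a product of two sparse matrices, and multiplying by $U$ or $U^\top$ takes time $\tilde O(b+s)$. We use the identity
$$V^{-1}=n^{-1}\big(I-U(nW^{-1}+U^\top U)^{-1}U^\top\big).$$
After an insertion, the inner inverse is updated by bordering, in time $\tilde O(b+s^2)$. We sample $g=V^{-1}(\sqrt n\,\xi+UW^{1/2}\zeta)$ with independent standard Gaussian vectors $\xi,\zeta$. A trial therefore takes time $\tilde O(b+s^2)$, apart from its trainer call. All the values $P_nf_{\pi_i}$ are computed in time $\tilde O(n+s)$.

The correction term in $\hat L$ is a weighted sum over the $b$ morsels of Step 2. To keep trainer inputs small, we also compress $P_n$. We use the following result of Alweiss, Liu and Sawhney [4, Theorem 1.1]. Given $t$ vectors of Euclidean norm at most $1$ in $\mathbb R^N$, their algorithm finds, with probability $1-\delta$, signs whose signed sum has $\ell_\infty$ norm $O(\log(Nt/\delta))$. It takes time linear in the number of nonzero entries.

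Apply this to the rescaled vectors $\psi(z)$, keep the smaller sign class, and double the common weight $\omega$ of its points. This changes each weighted sum of $f_\pi$ by $\tilde O(\omega)$. Start from $\omega=1/n$ and repeat until $\omega$ reaches $\lambda/\mathrm{polylog}(T)$. The errors form a geometric series with sum at most $\lambda/16$, as Step 5 permits. At most $1/\omega=\tilde O(1/\lambda)$ points remain, and the time used is $\tilde O(n)$.

A phase now makes $\tilde O(\lambda^2T)$ trainer calls, each on $\tilde O(1/\lambda)$ points. Its other work is $\tilde O(\lambda T+\lambda^6T^3)$. Since $\lambda=\tilde O(T^{-2/5})$, the total input size and the other work are both $\tilde O(T^{3/5})$. On the failure event the work is still polynomial in $T$, so these bounds hold in expectation.

*Part 3.* It suffices to train in near-linear time. On one feature, sort the points and use dynamic programming over the position, the number of intervals used, and the current kernel.

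For depth two, we use a sweep, as in [5]. For each root feature, move the root threshold through the sorted points. For each side, child feature and pair of kernels, the best child split is a minimum prefix sum of weighted time differences. A segment tree maintains this minimum in logarithmic time as each point changes sides. ∎

**When to freeze.** ICING tries $\tilde O(T^{1/5})$ provisional trees and commits after $\tilde O(T^{3/5})$ profiles. By Proposition 1 below, no stopping rule lets an engine that learns only from profiles match its overhead.

## 4 Optimality

In place of experiments, this section answers four questions.

- Is $\rho$ the right overhead for every class?
- Would free features and arbitrary dispatch code help?
- Are both signals needed?
- What happens without the i.i.d. assumption?

### 4.1 Every Policy Class

**Theorem 3 (Matching lower bound).** *Let $\Pi$ contain two constant policies, and let $\mu$ be arbitrary. Every engine has overhead at least $c\rho/\sqrt{\log T}$ on some $P$ with feature law $\mu$. This holds even if the engine knows $\mu$ and runs carry no fee.*

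**Proof.** Let $\lambda=\lambda_*$, and let $Q$ attain $\Gamma_\mu(\lambda)$. Put
$$\Sigma=\Sigma_Q,\qquad A=\Sigma+\lambda I,\qquad D=\mathrm{tr}(\Sigma A^{-1}).$$
For $0\le t\le1/\lambda$ we have $\frac t{1+t}\le\log(1+t)\le\frac t{1+t}(1+\log(1+1/\lambda))$. Applied to the eigenvalues of $\Sigma/\lambda$, this gives
$$D\le\lambda^2T\le CD\log T. \tag{5}$$

If $D<16$, then $\rho\le C\sqrt{T\log T}$. In that case, let all times be fair bits, except that one of the two constant kernels is faster by $c/\sqrt T$. The standard two-point test gives overhead $\Omega(\sqrt T)$, even with full information.

Now assume $D\ge16$, and write $a(\pi,\theta)=\langle\phi_\pi,A^{-1}\phi_\theta\rangle$. First-order optimality of $Q$ gives $a(\pi,\pi)\le D$ for all $\pi$, with equality on the support of $Q$. Since $A^{-1}\Sigma A^{-1}\preceq A^{-1}$, we also have
$$|a(\pi,\theta)|\le D,\qquad \mathbb E_{\theta\sim Q}\,a(\pi,\theta)^2\le D. \tag{6}$$

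Let $\varepsilon=\kappa\sqrt{D/T}$ for a small constant $\kappa$. Under $P_0$, all kernel times are independent fair bits. For $\theta$ in the support of $Q$, let $P_\theta$ give them independent Bernoulli laws with means $\frac12-g_\theta(x,k)$, where $g_\theta=\varepsilon A^{-1}\phi_\theta/D$.

These are valid means. Indeed, $\lambda A^{-1}\phi_\theta=\phi_\theta-\mathbb E_{\pi\sim Q}\,a(\pi,\theta)\phi_\pi$, so by (6),
$$|g_\theta|\le\frac{\varepsilon(1+\sqrt D)}{\lambda D}\le\frac{2\kappa}{\lambda\sqrt T}\le2\kappa .$$
Under $P_\theta$ we have $L(\pi)=\frac12-\varepsilon a(\pi,\theta)/D$, and $\theta$ is optimal.

We bound the KL divergence of each observation from $P_0$ to $P_\theta$, averaged over $\theta\sim Q$. A run of length $m$ returns a binomial variable. By (6), it contributes at most $Cm\varepsilon^2/D=C\kappa^2m/T$. A profile contributes at most
$$C\,\mathbb E_\theta\|g_\theta\|^2=C\varepsilon^2\,\mathrm{tr}(\Sigma A^{-2})/D^2\le C\kappa^2/(\lambda T).$$

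If the engine makes at least $\lambda T$ profiles in expectation under $P_0$, its overhead there is at least $\rho$. Otherwise, the chain rule bounds the average divergence of the whole transcript by $C\kappa^2$. For small $\kappa$, Pinsker's inequality makes the average total variation distance at most $1/4$.

Let $\pi_t$ be the policy used on morsel $t$, taken to be a fixed policy if that morsel is profiled. Define
$$Z_\theta=\frac1{TD}\sum_ta(\pi_t,\theta)\in[-1,1].$$
A profile contributes at least $1\ge2\varepsilon$, so the overhead under $P_\theta$ is at least $\varepsilon T\,\mathbb E[1-Z_\theta]$.

Under $P_0$, the average of $\mathbb EZ_\theta$ over $\theta$ is at most $D^{-1/2}\le1/4$, by (6). Under the corresponding $P_\theta$, it is therefore at most $3/4$. Some $\theta$ thus has overhead at least $\varepsilon T/4=\kappa\sqrt{DT}/4$, and (5) finishes the proof. ∎

### 4.2 Unrestricted Engines and VC Classes

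Call an engine *unrestricted* if it is given all $T$ feature vectors in advance, for free, and may assign any kernel to each morsel of a run. It still pays $1$ per operation. Such an engine can time individual morsels and can run arbitrary randomized experiments.

**Theorem 4 (Exponents).**

1. *If $\Pi$ contains the three-leaf trees on one feature, every unrestricted engine has worst-case overhead $\Omega(T^{3/5}/\log^2T)$.*
2. *Fix $\nu\ge1$ and $K=2$, and put $\beta=(2\nu+1)/(3\nu+2)$. Every class of VC dimension at most $\nu$ admits overhead $T^\beta\,\mathrm{polylog}(T)$. For every $T$, some such class forces overhead $\Omega(T^\beta/\log^2T)$, even for unrestricted engines.*

**Proof.**

*Upper bound.* First profile $O(\nu\sqrt T\log T)$ morsels, and keep one policy for each pattern of decisions on them. By the $\varepsilon$-net theorem [15], with probability $1-1/T$ any two policies with the same pattern differ on mass at most $T^{-1/2}$. (For infinite classes we assume the usual measurability conditions.) This step costs $O(\nu\sqrt T\log T)$ in all, and leaves $M=T^{O(\nu)}$ policies by Sauer's lemma.

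By Haussler's theorem [14], the class has an $\eta$-cover in $L^1(\mu)$ of size $O_\nu(\eta^{-\nu})$. Lemma 2 with $\eta=\lambda^{1/(\nu+1)}$ gives $\Gamma_\mu(\lambda)=\tilde O(\lambda^{-\nu/(\nu+1)})$. Hence $\rho=\tilde O(T^\beta)$, and Theorem 1 applies.

*The hard class.* Assume $T$ is large, and choose a prime $q=\Theta(T^{1/(3\nu+2)})$. Let $x$ be uniform on the $N=\Theta(q^\nu)$ points of $\nu$-dimensional projective space over $\mathbb F_q$. A uniformly random hyperplane $H$ contains a given point with probability
$$p=\frac{q^\nu-1}{q^{\nu+1}-1}=\Theta(1/q).$$
It contains two given distinct points with probability $(q^{\nu-1}-1)/(q^{\nu+1}-1)\le p^2$.

The class consists of the constant policy $1$ and, for each $H$, the policy that uses kernel 2 exactly on $H$. A shattered set must be linearly independent and lie in a hyperplane, so the VC dimension is at most $\nu$. For $\nu=1$, hyperplanes are single points and these policies are three-leaf trees.

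*The hard workloads.* Let $\delta=1/(16N)$. Kernel 1 has mean time $1/2$, and any kernels beyond the second duplicate it. Kernel 2 has mean
$$\tfrac12+\delta\ \text{ under }P_0,\qquad \tfrac12+\delta-4\delta(\mathbf 1_H(x)-p)\ \text{ under }P_H .$$
Add independent $N(0,\sigma^2)$ noise with $\sigma^2=1/(128\log T)$, and clip to $[0,1]$. Clipping occurs with probability $O(T^{-3})$ and changes overheads by $O(1)$, so we analyze the unclipped model. In each workload, a policy in our class is optimal at every $x$. Enlarging the class therefore does not change the benchmark.

Let $B$ be the number of operations, and let $n_2$ be the number of morsels assigned kernel 2 within runs. The overhead under $P_0$ satisfies
$$R_0\ge\mathbb E_0[B+\delta n_2].$$

*Information.* By Chernoff's bound, with probability $1-1/T$ every window of $m$ consecutive morsels contains each feature value at most $2m/N+C\log T$ times, for all $m$. Condition on such a feature sequence.

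Consider a run of length $m$ that uses kernel 2 on $m_x$ morsels of value $x$. Its total is Gaussian with variance $m\sigma^2$. Passing from $P_0$ to $P_H$ shifts the mean by $-4\delta\sum_xm_x(\mathbf 1_H(x)-p)$. The indicators $\mathbf 1_H(x)$ have nonpositive covariances. So the KL divergence, averaged over $H$, is at most
$$\frac{8\delta^2p}{\sigma^2}\cdot\frac{\sum_xm_x^2}{m}\le\frac{8\delta^2p}{\sigma^2}\Big(\frac{2\sum_xm_x}{N}+C\log T\Big).$$
A profile contributes at most $8\delta^2p/\sigma^2$.

Sum over operations and use $1/N=16\delta$. By the inequalities of Pinsker and Jensen, the average total variation distance between the transcripts, including the features, is at most
$$1/T+\sqrt{C\delta^2pR_0\log^2T}.$$

*Conclusion.* Suppose that, for a small constant $c$,
$$R_0\le c\min\{\delta pT,\ 1/(\delta^2p\log^2T)\}.$$
Then the average distance is at most $1/8$. By Markov's inequality, $n_2\le pT/4$ with probability at least $7/8$ under $P_0$. So for some $H$, the same event has probability at least $3/4$ under $P_H$.

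With probability at least $3/4$, at least $pT/2$ morsels lie in $H$. When both events occur, at least $pT/4$ morsels in $H$ are profiled or assigned the slower kernel. Each contributes at least $\delta$, so the overhead under $P_H$ is at least $\delta pT/8$.

In either case, some workload has overhead
$$\Omega\big(\min\{T/q^{\nu+1},\ q^{2\nu+1}/\log^2T\}\big)=\Omega(T^\beta/\log^2T).$$
Taking $\nu=1$ proves Part 1. ∎

### 4.3 Both Signals Are Needed

**Proposition 1.** *Let $\Pi$ contain the three-leaf trees on one feature. An engine that ignores run totals has worst-case overhead $\Omega(T^{2/3})$. So does an engine that never profiles.*

**Proof.** The first statement is the classical paid-observation argument [21, 24]. Use Bernoulli times of mean $1/2$, with one of two kernels faster by $\varepsilon=cT^{-1/3}$. With fewer than $c/\varepsilon^2$ expected profiles, the engine cannot reliably tell which one is faster, and it loses $\Omega(\varepsilon T)$.

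For the second statement, let $x$ be uniform on $N=\lceil T^{1/3}\rceil$ values, and use Bernoulli times. Kernel 1 and any further kernels have mean $1/2$. Under $P_0$, kernel 2 has mean $5/8$. Under $P_i$, this mean drops to $3/8$ at $x=i$.

A run of length $m$ that uses kernel 2 on a set $S$ of values contributes $m|S|/(8N)$ to the overhead $R_0$ under $P_0$. Its KL divergence, averaged over $i$, is at most $Cm|S|/N^3$. So the average divergence of the transcript is at most $CR_0/N^2$.

Suppose $R_0\le cT^{2/3}$. Under $P_0$, the fraction of time with $i\in S$ averages at most $8R_0/T$ over $i$. By Pinsker's inequality, for some $i$ its expectation under $P_i$ is at most $1/2$. The overhead under $P_i$ is then $\Omega(T/N)$. ∎

CAKE adds to its history only when it runs all kernels. The first statement therefore applies to it, whatever its hyperparameters and freezing rule.

### 4.4 Adversarial Workloads

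Now let $z_1,\dots,z_T$ be any sequence fixed in advance, and measure overhead against the best policy in hindsight. Here we drop the fee for runs, since it would act as a switching cost [10]. Profiles keep their price. Let $\bar\Gamma=\sup_\mu\Gamma_\mu$.

**Theorem 5 (Arbitrary workloads).** *Suppose $T^{-2/5}\le\lambda\le1$ and $\bar\Gamma(\lambda)\le\lambda^2T$. Then some engine has overhead $O((K+\log M)\lambda T)$ on every sequence.*

**Proof.** We use exponential weights. In round $t$, let $Q\propto\exp(-\eta\sum_{t'<t}\hat L_{t'})$ with $\eta=1/(3\lambda T)$. Draw $\pi_t\sim Q$ and, independently, a bit $I_t$ with mean $\lambda$. If $I_t=1$, profile the morsel. Otherwise call Run$(\pi_t,1)$. In both cases $f_{\pi_t}(z_t)$ is observed.

Below, $\pi$ and $\pi'$ are independent draws from $Q$, and $e_k$ is the $k$-th unit vector. For a function $a:\Pi\times\Pi\to\mathbb R$, define
$$r_\pi(x)=e_{\pi(x)}-\mathbb E_{\pi'}\,a(\pi,\pi')\,e_{\pi'(x)},\qquad F(a,x)=\mathbb E\,a(\pi,\pi')^2+\lambda^{-1}\mathbb E_\pi\|r_\pi(x)\|^2 .$$
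Let $\mathcal A$ be the compact convex set of functions with $|a|\le1/\lambda$ and $\mathbb E_{\pi'}a(\pi,\pi')^2\le1/\lambda$ for every $\pi$.

Given any $\mu$, put $A=\Sigma_Q+\lambda I$ and $a(\pi,\pi')=\langle\phi_\pi,A^{-1}\phi_{\pi'}\rangle$. This function lies in $\mathcal A$, and $r_\pi=\lambda A^{-1}\phi_\pi$. Hence
$$\mathbb E_{x\sim\mu}F(a,x)=\mathrm{tr}(\Sigma_Q^2A^{-2})+\lambda\,\mathrm{tr}(\Sigma_QA^{-2})=\mathrm{tr}(\Sigma_QA^{-1})\le\bar\Gamma(\lambda).$$
The function $F$ is convex in $a$. It depends on $x$ only through the pattern $(\pi(x))_{\pi\in\Pi}$, which takes finitely many values. By the minimax theorem, a single $a\in\mathcal A$ satisfies $F(a,x)\le\bar\Gamma(\lambda)$ for every $x$. With this $a$, set
$$\hat L_t(\pi)=a(\pi,\pi_t)f_{\pi_t}(z_t)+\frac{I_t}{\lambda}\langle y_t,r_\pi(x_t)\rangle .$$

This is an unbiased estimate of $f_\pi(z_t)$. Its second moment, averaged over $\pi\sim Q$, is at most $2K\bar\Gamma(\lambda)$. Also $|\hat L_t|\le3\lambda^{-3/2}$, so $\eta|\hat L_t|\le1$. The standard bound for exponential weights gives expected regret at most
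$$\frac{\log M}{\eta}+2\eta TK\bar\Gamma(\lambda)=O((K+\log M)\lambda T).$$
Profiles add at most $(K+1)\lambda T$. ∎

Our bounds on $\Gamma_\mu$ were uniform in $\mu$. So the overhead remains $\tilde O(T^{3/5})$ for trees, and $\tilde O(T^\beta)$ for finite classes of VC dimension $\nu$.

The bound for trees is tight here too. Let $\mu$ be uniform on $N=\lceil T^{1/5}\rceil$ values, and let $Q$ be uniform on the trees that use kernel 2 at exactly one value. Then $\Sigma_Q$ has eigenvalue $2/N^2$ with multiplicity $N-1$, so $\rho=\Omega(T^{3/5})$. Theorem 3 applies because it does not use the run fee.

## 5 Related Work

CAKE [1] is the source of the problem, of counterfactual profiling, and of regret trees. It builds on bandit-based kernel selection in Vectorwise [19] and Excalibur [13]. Its formal objective charges for extra kernel executions. Ours also charges for observation and, in Theorem 2, for computation.

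The closest theory concerns paid feedback. Label-efficient prediction [9], paid observations [21], weakly observable feedback graphs [3] and costly rewards [24] all lead to $T^{2/3}$ when observations have a fixed price. A recent bound for contextual bandits with a budget of $B$ outcomes scales as $T/\sqrt B$ [18], which gives the same rate. In these works each paid observation concerns one round. Our improvement comes from run totals, and does not contradict their lower bounds. Summed feedback has been studied in reinforcement learning [12], and the choice between fine and coarse labels in parametric regression [27]. To our knowledge, the characterization by $\rho$ and the exponents above are new.

Several of our tools are borrowed. Step 5 is a calibration estimator from survey sampling [11]; see [25] for control variates in bandits. Gap-weighted designs found through Gaussian perturbations are due to Wagenmaker, Katz-Samuels and Jamieson [26]. Regularized designs appear in kernel bandits [8], and the determinant-doubling argument in [2]. Lemma 1 is a version of known restricted-isometry and smooth-loss bounds [20, 22]. Theorem 3 uses the Kiefer–Wolfowitz optimality condition [16]. The minimax choice of estimator in Theorem 5 is in the spirit of [17].

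## 6 Conclusion

When measurement takes time, the overhead of learning to select kernels is governed by the equation $\Gamma_\mu(\lambda)=\lambda^2T$. For regret trees it is $\tilde\Theta(T^{3/5})$, and reaching it requires both counterfactuals and end-to-end latencies.

These results are asymptotic. The logarithmic factors are large, the dependence on $\log M$ is not tight, and we have not implemented ICING. For deeper trees on several features, our bound counts the trainer's input size but not its running time. Determining the overhead of those trees with training time included remains open.

## References

[1] Z. Zhao, R. Marcus. Piece of CAKE: Adaptive execution engines via microsecond-scale learning. arXiv:2602.04181, 2026.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[3] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

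[4] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021. arXiv:2006.14009.

[5] P. Auer, R. Holte, W. Maass. Theory and applications of agnostic PAC-learning with small decision trees. ICML, 1995.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[7] J. L. Bentley. Multidimensional divide-and-conquer. CACM, 1980.

[8] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[9] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[10] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

[11] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA, 1992.

[12] Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.

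[13] T. Gubner, P. Boncz. Excalibur: A virtual machine for adaptive fine-grained JIT-compiled query execution based on VOILA. PVLDB, 2022.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[15] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[17] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.

[18] K. Lee, M. R. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

[19] B. Răducanu, P. Boncz, M. Zukowski. Micro adaptivity in Vectorwise. SIGMOD, 2013.

[20] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.

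[21] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[22] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[23] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[24] A. D. Tucker, C. Biddulph, C. Wang, T. Joachims. Bandits with costly reward observations. UAI, 2023.

[25] A. Verma, M. K. Hanawal. Stochastic multi-armed bandits with control variates. NeurIPS, 2021.

[26] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.

[27] J. Xu, S. Jha, A. Singh, B. Wilder. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704, 2026.
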